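\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fo}{\mathfrak{o}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\one}{\mathbf{1}}

\title[Robust identification on arbitrary graphs]{Robust Identification of Discrete Graphical Models on Arbitrary Graphs}
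\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that each variable of a discrete undirected graphical model is observed through its own unknown invertible channel. When the graph is a tree, the data are known to determine it up to exchanging leaves with their neighbours. We prove that the same is true of every graph, for variables with $r\geq 3$ states and generic potentials. We compute the dimension of every noisy model, and we show that the channel at a vertex is identifiable exactly when the vertex is not simplicial. For binary variables the classification is false, but every graph of minimum degree at least five is identified exactly. The proofs read the graph and the noise off the tangent space of the noisy model.
\end{abstract}

\maketitle

\section{Introduction}

Undirected graphical models encode the conditional independence structure of a random vector by a graph. In applications the variables are often recorded with error. Even independent errors destroy the conditional independences that define the graph. If the error distributions are also unknown, it is not clear that the data determine the graph at all.

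For trees the answer is known. Katiyar, Shah and Caramanis \cite{KSC} showed that a tree Ising model with unknown flip probabilities determines its tree up to exchanging leaves with their neighbours. Casanellas, Garrote-L\'opez and Zwiernik \cite{CGZ} proved this for any common number of states and any invertible channels; see also \cite{KBSC}. They view the noisy model as a latent tree model and apply a theorem of Chang \cite{Chang}.

Much less is known for graphs with cycles. There are algorithms for small noise \cite{BMS}, for known flip probabilities \cite{GKK}, and for latent models on locally tree-like graphs with correlation decay \cite{AV}. For Gaussian models on general graphs, Zahin et al.\ \cite{Zahin} recover the tree of biconnected blocks, up to leaf exchanges, but not the edges inside a block. The usual tool for discrete latent variables is Kruskal's theorem \cite{Kruskal,AMR}, which needs three conditionally independent views of the hidden variable. A vertex of a biconnected graph does not have three such views.

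Our main result, Theorem~\ref{th:main}, is that cycles create no new ambiguity. Let $G^*$ be any graph and let the variables have $r\geq3$ states. For generic potentials and all invertible channels, the noisy distribution determines $G^*$ up to the same leaf exchanges as in the tree case. More precisely, the graphs obtained by these exchanges are the only ones that can explain the data with generic potentials, and every other graph that explains the data has more parameters. A graph without leaves is therefore identified exactly. The channel at a vertex is identified, up to relabelling the hidden states, if and only if the vertex has two non-adjacent neighbours. There is no assumption on degrees, girth, clique sizes or the amount of noise. The result rests on a dimension formula for noisy models (Theorem~\ref{th:dim}) and on a classification of the graphs that have the same noisy model (Theorem~\ref{th:class}).

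The idea of the proof is as follows. A change of the potential on an edge $ab$ acts on the noisy distribution by a linear operator that involves only the variables $a$ and $b$. We ask which operators of this kind give directions tangent to the noisy model. The answer does not depend on how the model is parametrized, and it reveals both the edges and the channels. Tangent spaces have been used before to prove generic identifiability, for tensor decompositions in \cite{CO} and, through Jacobian matroids, for phylogenetic models in \cite{HS}.

For binary variables the classification fails at vertices of degree two. Theorem~\ref{th:binary} gives exact identification when the minimum degree is at least five, and we leave the full binary classification open. In contrast to the conditions for trees in \cite{CGZ}, our genericity condition is not explicit. We obtain a consistent estimator but not an efficient algorithm.

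Section~\ref{sec:problem} describes the model and the ambiguities that cannot be avoided. Section~\ref{sec:geometry} introduces the associated variety and computes its dimension. Section~\ref{sec:pairs} studies operators on two variables, and Section~\ref{sec:identify} proves the main results. Section~\ref{sec:extensions} treats binary data, pairwise models and continuous corruption. The main notation is:
\begin{enumerate}
\item[$G^*$] the true graph, with equivalence class $[G^*]$,
\item[$M(G)$] the graphical model of a graph $G$, with noisy version $M^e(G)$,
\item[$\cT(G)$] the complex version of $M(G)$,
\item[$\cV(G)$] the algebraic variety of $M^e(G)$,
\item[$\nu(G)$] the number of parameters of $M^e(G)$.
\end{enumerate}

\section{Problem formulation}\label{sec:problem}

\subsection{Noisy graphical models}

Let $V=\{1,\ldots,d\}$ and let $X=(X_v)_{v\in V}$ take values in $\cX=\{0,\ldots,r-1\}^V$. All graphs have vertex set $V$, and $N(v)$ is the set of neighbours of $v$. A \emph{clique} is any set of pairwise adjacent vertices. The graphical model $M(G)$ consists of the distributions
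\begin{equation}\label{eq:factor}
p(x)\;=\;\prod_{K\text{ clique of }G}\phi_K(x_K)
\end{equation}
with positive potentials $\phi_K$. These are the positive distributions that are Markov with respect to $G$ \cite{Lauritzen}.

We observe a vector $X^e$ whose components are independent given $X$, with $\P(X_v^e=j\mid X=x)=M^v_{x_vj}$. The \emph{noise matrices} $M^v$ are unknown invertible stochastic matrices. Thus $X^e$ has the distribution
$$
p^e(y)\;=\;\sum_{x\in\cX}p(x)\prod_{v\in V}M^v_{x_vy_v}.
$$
We write $M^e(G)$ for the set of all such distributions with $p\in M(G)$. An \emph{explanation} of $p^e$ on a graph $H$ consists of a distribution $q\in M(H)$ and noise matrices $\widetilde M^v$ that produce $p^e$.

\subsection{What cannot be recovered}\label{sec:limits}

The complete graph explains every $p^e$. One must therefore either prefer smaller models or exclude special parameter values, and we shall treat both options. A statement holds for \emph{generic} $p\in M(G)$ if it holds outside the zero set of a polynomial that does not vanish identically on $M(G)$. The excluded potentials have Lebesgue measure zero.

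A vertex $v$ is \emph{simplicial} if $N(v)$ is a clique. Otherwise we call it \emph{inner}, which agrees with the usual terminology for trees. If $v$ is simplicial, then replacing $X_v$ by $X_v^e$ changes only the potential of the clique $N(v)\cup\{v\}$. The noise at $v$ can thus be absorbed into $p$ and is not identifiable. Accordingly we count parameters by
$$
\nu(G)\;=\;\sum_{K\neq\emptyset\text{ clique of }G}(r-1)^{|K|}\;+\;r(r-1)\,s(G),
$$
where $s(G)$ is the number of inner vertices.

A \emph{leaf} is a vertex of degree one. As in \cite{CGZ}, a \emph{mother} is a vertex of degree at least two that is adjacent to a leaf.

\begin{defn}
The class $[G]$ consists of the graphs obtained from $G$ by exchanging the labels of some mothers, each with one of its leaves.
\end{defn}

If each mother $u$ has $k_u$ leaves, then $[G]$ has $\prod_u(k_u+1)$ elements. These graphs cannot be told apart. Indeed, let $\ell$ be a leaf of $u$. Suppose that the transition matrix $B$ from $X_u$ to $X_\ell$ is invertible and that $M^u$ has positive entries. Put $X'_\ell=X_u$, with noise matrix $BM^\ell$. Draw $X'_u$ from $X'_\ell$ by a positive transition matrix $B'$ close to the identity, and give it the noise matrix $(B')^{-1}M^u$. This explains $p^e$ on the graph with $u$ and $\ell$ exchanged.

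\section{Link to algebraic geometry}\label{sec:geometry}

We use standard facts about complex varieties \cite{Harris}: the theorem on the dimension of fibres, generic smoothness, constructibility of images, and the fact that projection along a projective factor is a closed map.

\subsection{The variety of a noisy model}

An $r\times r$ matrix $P$ acts on functions $q:\cX\to\C$ at the vertex $v$ by
$$
(P_vq)(x)\;=\;\sum_jP_{x_vj}\,q(x^{v\to j}),
$$
where $x^{v\to j}$ is $x$ with $x_v$ replaced by $j$. This gives an action of the group $\cG=\mathrm{GL}_r(\C)^V$. For $A\in\cG$ we write $A^v$ for its component at $v$. In particular $p^e=Ap$ with $A^v=(M^v)^T$.

Let $\cT(G)$ be the set of functions \eqref{eq:factor} with nowhere vanishing complex potentials. It is a closed connected subgroup of $(\C^*)^{\cX}$. Its tangent space at $q$ is $q\cF(G)$, where $\cF(G)$ is spanned by the functions that depend only on the coordinates in a clique. Expanding in a product basis gives $\dim\cF(G)=1+\sum_{K\neq\emptyset}(r-1)^{|K|}$. Define the irreducible variety
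$$
\cV(G)\;=\;\overline{\cG\cdot\cT(G)},
$$
where the bar denotes Zariski closure.

The multiples of elements of $M(G)$ are Zariski dense in $\cT(G)$. Invertible diagonal matrices preserve $\cT(G)$, and every positive matrix is a transposed stochastic matrix times a diagonal matrix. Hence the multiples of elements of $M^e(G)$ are dense in $\cV(G)$.

A property holds for generic $q\in\cT(G)$ if it holds on a nonempty Zariski open subset. All our properties are invariant under scaling, so they then hold for generic $p\in M(G)$. A proper closed $\cG$-invariant subset of $\cV(G)$ cannot contain $\cT(G)$, so a generic $q$ lies outside it.

Let $\cG_0\subseteq\cG$ be the subgroup of elements that are diagonal at every inner vertex of $G$.

\begin{lem}\label{lem:basic}
Let $r\geq2$.
\begin{enumerate}
\item[(a)] If $H\in[G]$, then $\cV(H)=\cV(G)$.
\item[(b)] The group $\cG_0$ preserves $\overline{\cT(G)}$. If $Z\subseteq\overline{\cT(G)}$ is closed and $\cG_0$-invariant, then $\dim\overline{\cG Z}\leq\dim Z+r(r-1)s(G)$. In particular, $\dim\cV(G)\leq\nu(G)+1$.
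\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\ell$ be a leaf of $u$, and let $x'$ denote the remaining coordinates. A generic $q\in\cT(G)$ has the form $\Psi_{x_\ell x_u}\,q'(x_u,x')$ with $\Psi$ invertible. Applying $\Psi^{-1}$ at $\ell$ and then $\Psi$ at $u$ gives $\Psi_{x_ux_\ell}\,q'(x_\ell,x')$. This function factorizes over the graph with $u$ and $\ell$ exchanged. We obtain one inclusion, and the other follows by symmetry.

(b) A matrix acting at a simplicial vertex changes a single clique potential, and so does a diagonal matrix acting at any vertex. This proves invariance. The fibres of $\cG\times Z\to\cG Z$ are unions of free $\cG_0$-orbits, and $\dim\cG-\dim\cG_0=r(r-1)s(G)$.
\end{proof}

\subsection{The tangent space}\label{sec:tangent}

Products and quotients of functions and of vectors are taken entry by entry. For $q\in\cT(G)$ put
$$
\tau(q)\;=\;\cF(G)+\mathrm{span}\{P_vq/q:\ v\in V,\ P\in\C^{r\times r}\}.
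$$
The differential of $\cG\times\cT(G)\to\cV(G)$ at $(I,q)$ has image $q\,\tau(q)$. By generic smoothness and equivariance, a generic $q\in\cT(G)$ is a smooth point of $\cV(G)$ and
\begin{equation}\label{eq:tangent}
T_q\cV(G)\;=\;q\,\tau(q).
\end{equation}
Note that $P_vq/q$ depends only on $x_v$ and $x_{N(v)}$.

Let $\fd$ be the algebra of diagonal matrices and $\fo$ the space of matrices with zero diagonal. Let $\one$ be the vector of ones and $e_0,\ldots,e_{r-1}$ the unit vectors. We write $[z]$ for the class of $z$ in $W=\C^r/\C\one$, and we identify $W$ with the space of vectors whose entries sum to zero.

For $S\subseteq V$, a function $f$ can be regarded as a function of the coordinates outside $S$ with values in $(\C^r)^{\otimes S}$. Passing to $W^{\otimes S}$ gives the \emph{interaction} $\pi_Sf$. It vanishes if there is a coordinate in $S$ on which $f$ does not depend. We use the same notation for vector valued functions.

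Let $a$ and $b$ be distinct non-adjacent vertices, and let $C=N(a)\cap N(b)$. Then $\pi_{ab}$ annihilates $\cF(G)$, and it annihilates $P_vq/q$ if $v\notin C$ or $P\in\fd$. Therefore $\pi_{ab}\tau(q)$ is the image of the linear map
$$
\rho_q(L)\;=\;\sum_{c\in C}\pi_{ab}\big((L^c)_c\,q/q\big),\qquad L=(L^c)_{c\in C}\in\fo^C.
$$
By the \emph{columns} of $\rho_q$ we mean the coefficients of the entries $L^c_{ij}$.

Call $q$ \emph{plain} if it is a product of potentials on the edges that meet $a$ or $b$. We write the potential of the edge $au$ as a family of vectors $\alpha_u(x_u)\in(\C^*)^r$ whose entries are indexed by $x_a$. Similarly, $\beta_u(x_u)$ is the potential of $bu$. For plain $q$,
\begin{equation}\label{eq:rho}
\rho_q(L)=\sum_{c\in C}R_c(x_c),\qquad
R_c(i)=\sum_{j\neq i}L^c_{ij}\left[\frac{\alpha_c(j)}{\alpha_c(i)}\right]\otimes\left[\frac{\beta_c(j)}{\beta_c(i)}\right].
\end{equation}
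This function is \emph{additive}, that is, a sum of functions of single coordinates.

\subsection{The dimension}

From here to the end of Section~\ref{sec:identify} we assume that $r\geq3$. We shall often use the following principle. If a linear map depends regularly on a point of an irreducible variety and is injective at one point, then it is injective at a generic point.

\begin{lem}\label{lem:path}
Let $L\in\fo$.
\begin{enumerate}
\item[(a)] Let $z_{ij}$, $i\neq j$, be vectors such that $z_{ij}$ and $z_{i'j}$ are linearly independent whenever $i,i',j$ are distinct. If $\sum_{j\neq i}L_{ij}\,z_{ij}\otimes(e_j-e_i)$ does not depend on $i$, then $L=0$.
\item[(b)] For generic vectors $\alpha_c(i)$ and $\beta_c(i)$, the function $R_c$ in \eqref{eq:rho} is constant only if $L^c=0$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Given $i\neq j$, choose a third state $i'$. Comparing the coefficients of $e_j$ in the second factor gives $L_{ij}z_{ij}=L_{i'j}z_{i'j}$. Hence $L_{ij}=0$.

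(b) Take $\alpha_c(i)=\beta_c(i)=\one+\delta e_i$. Then
\begin{equation}\label{eq:weak}
\left[\frac{\one+\delta e_j}{\one+\delta e_i}\right]\;=\;\delta(e_j-e_i)+O(\delta^2).
\end{equation}
As $\delta\to0$, the map that sends $L^c$ to $\delta^{-2}R_c$ modulo constants converges to the map in (a) with $z_{ij}=e_j-e_i$. It is therefore injective for small $\delta\neq0$.
\end{proof}

\begin{thm}\label{th:dim}
For generic $q\in\cT(G)$, the map $\rho_q$ is injective for every non-adjacent pair. Moreover $\dim\cV(G)=\nu(G)+1$, so $M^e(G)$ has dimension $\nu(G)$.
\end{thm}
\begin{proof}
If $q$ is plain and $\rho_q(L)=0$, then every $R_c$ is constant. By Lemma~\ref{lem:path}(b), $\rho_q$ is injective for some plain $q$, and hence for generic $q\in\cT(G)$.

Now let $q$ be generic and suppose that $\sum_c(L^c)_c\,q/q\in\cF(G)$, where $c$ runs over the inner vertices and $L^c\in\fo$. An inner vertex $c$ has non-adjacent neighbours $a$ and $b$, and applying $\pi_{ab}$ gives $L^c=0$. Thus $\dim\tau(q)\geq\dim\cF(G)+r(r-1)s(G)=\nu(G)+1$. The result follows from \eqref{eq:tangent} and Lemma~\ref{lem:basic}(b).
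\end{proof}

\section{Operators on two variables}\label{sec:pairs}

The three propositions of this section locate the leaves, the edges and the channels. We take states modulo $r$ and write $\chi_m=(\omega^{mk})_k$, where $\omega$ is a primitive $r$th root of unity. Let $S$ be the cyclic shift matrix, so that $S^s$ has ones in the positions $(k,k+s)$. These positions form the $s$th \emph{cyclic diagonal}. A matrix $P$ satisfies $[P\chi_m/\chi_m]=0$ for all $m$ if and only if every $\chi_m$ is an eigenvector of $P$. This means that $P$ is \emph{circulant}, that is, a linear combination of powers of $S$.

\subsection{Leaves}

Partition $V$ into \emph{clusters} as follows. Each mother forms a cluster with its leaves, each connected component with two vertices is a cluster, and all other clusters are single vertices. If $\ell$ is a leaf with neighbour $u$ and with invertible potential $\Psi$, as in the proof of Lemma~\ref{lem:basic}, then
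\begin{equation}\label{eq:leaf}
\Delta_uq\;=\;(\Psi\Delta\Psi^{-1})_\ell\,q\qquad\text{for all }\Delta\in\fd.
\end{equation}

\begin{prop}\label{prop:cluster}
Let $a\neq b$ lie in the same component of $G$, and let $q\in\cT(G)$ be generic. Then $a$ and $b$ lie in the same cluster if and only if $P_aq=Q_bq$ for some non-scalar matrices $P$ and $Q$.
\end{prop}
\begin{proof}
Within a cluster, \eqref{eq:leaf} provides $P$ and $Q$. Suppose that $a$ and $b$ lie in different clusters. It suffices to find one $q$ for which the kernel of $(P,Q)\mapsto P_aq-Q_bq$ is spanned by $(I,I)$. Each of $a$ and $b$ has a neighbour outside $\{a,b\}$.

If these neighbours can be chosen distinct, let $q$ be a product of invertible potentials on the two edges. As a matrix with rows indexed by $(x_a,x_b)$, this $q$ has rank $r^2$. So $P_aq=Q_bq$ gives $P\otimes I=I\otimes Q$, and $P=Q$ is scalar.

Otherwise both vertices have the same single neighbour $u$ outside $\{a,b\}$. They are adjacent, since they are not two leaves of $u$. Choose potentials on the three edges of this triangle so that the slices $x_u=0,1,2$ of $q$ are the matrices $\Psi$, $\Delta\Psi$ and $\Psi\Delta'$. Here $\Psi$ and $\Delta,\Delta'\in\fd$ are generic. Every slice $B$ satisfies $PB=BQ^T$. Hence $P$ commutes with $\Delta$, which has distinct eigenvalues, and with $\Psi\Delta'\Psi^{-1}$, which has no zero entry. Again $P=Q$ is scalar.
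\end{proof}

\subsection{Non-adjacent vertices}

Call two distinct vertices \emph{twins} if they have degree two and the same neighbours. Twins are not adjacent.

\begin{prop}\label{prop:nonedge}
Let $a$ and $b$ be distinct non-adjacent vertices of degree at least two that are not twins. For generic $q\in\cT(G)$, there are no non-scalar matrices $P,Q$ with $P_aQ_bq/q\in\tau(q)$.
\end{prop}
\begin{proof}
Put $\fp=\C^{r\times r}/\C I$ and $\bar\fd=\fd/\C I$, so that $\fp=\bar\fd\oplus\fo$. The formula $F_{P\otimes Q}=\pi_{ab}(P_aQ_bq/q)$ defines a linear map $Y\mapsto F_Y$ on $\fp\otimes\fp$. It suffices to find one $q$ for which $(Y,L)\mapsto F_Y+\rho_q(L)$ is injective. For plain $q$ we have
$$
F_{P\otimes Q}=\xi_P\otimes\eta_Q,\qquad \xi_P=[P\alpha/\alpha],\qquad\eta_Q=[Q\beta/\beta],
$$
where $\alpha=\prod_{u\in N(a)}\alpha_u(x_u)$ and $\beta=\prod_{u\in N(b)}\beta_u(x_u)$. If $P$ is diagonal, then $\xi_P$ is constant, and $P\mapsto\xi_P$ identifies $\bar\fd$ with $W$.

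\smallskip
\emph{Claim.} For generic plain $q$, if $F_Y$ is additive, then $Y\in\bar\fd\otimes\bar\fd$.

\smallskip
Assume the claim and let $F_Y+\rho_q(L)=0$. By \eqref{eq:rho}, $F_Y$ is additive, so $Y\in\bar\fd\otimes\bar\fd$ and $F_Y$ is constant. Then every $R_c$ is constant, and Lemma~\ref{lem:path}(b) gives $L=0$. Hence $F_Y=0$ and $Y=0$, as required.

The claim says that a linear map from $(\fp\otimes\fp)/(\bar\fd\otimes\bar\fd)$ to the functions modulo additive functions is injective. We may therefore specialize $q$ further. Choose two different pairs $\{u,u'\}\subseteq N(a)$ and $\{w,w'\}\subseteq N(b)$. Label them so that the four vertices are distinct, except that possibly $u'=w'$. Put generic potentials on $au$, $au'$, $bw$, $bw'$, and set all other potentials equal to one.

For $P\in\fo$, the vanishing of $\pi_{uu'}\xi_P$ says that $\pi_{uu'}(P_aq/q)$ does not depend on $x_a$. The latter is the function $R_a$ of \eqref{eq:rho} for the path $u-a-u'$. So Lemma~\ref{lem:path}(b) shows that
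\begin{equation}\label{eq:inj}
P\mapsto\pi_{uu'}\xi_P\quad\text{and}\quad Q\mapsto\pi_{ww'}\eta_Q\quad\text{are injective on }\fo.
\end{equation}

Let $F_Y$ be additive, and let $Y_0$ be the component of $Y$ in $\fo\otimes\fo$. We first show that $Y_0=0$. The contribution of each other component is independent of $x_u$ or of $x_w$, so $\pi_{uw}F_{Y_0}=\pi_{uw}F_Y=0$. If $u'\neq w'$, we also apply $\pi_{u'w'}$ and conclude by \eqref{eq:inj}, since a tensor product of injective maps is injective.

If $u'=w'=c$, it is enough to show that $Y_0\mapsto\pi_{uw}F_{Y_0}$ is injective for one choice of the four potentials. Take $\alpha_u(m)=\beta_w(m)=\chi_m$, and let $\alpha_c(i)=D_i\one$ with generic $D_i\in\fd$. For $P\in\fo$ let $\kappa_i(P)$ be the value of $\pi_u\xi_P$ at $x_c=i$. It vanishes if and only if $[D_i^{-1}PD_i\chi_m/\chi_m]$ is constant in $m$. Equivalently, $D_i^{-1}PD_i$ is a diagonal matrix plus a circulant. So the kernel of $\kappa_i$ is
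$$
\fk_i\;=\;\mathrm{span}\{D_iS^sD_i^{-1}:\ s\neq0\}.
$$
For fixed $s\neq0$, the $r$ monomials $t_k/t_{k+s}$ are distinct and hence linearly independent. Their values at $r$ generic points form an invertible matrix. Thus the matrices $D_iS^sD_i^{-1}$, $0\leq i<r$, are a basis of the space of matrices supported on the $s$th cyclic diagonal. It follows that $\fo=\bigoplus_i\fk_i$. In the same way, generic $\beta_c$ gives maps $\kappa'_i$ at $b$ whose kernels satisfy $\fo=\bigoplus_i\fk_i'$.

The equation $\pi_{uw}F_{Y_0}=0$ says that $(\kappa_i\otimes\kappa_i')Y_0=0$ for all $i$. For a given $i$, this forces the components of $Y_0$ in $\fk_j\otimes\fk_l'$ with $j,l\neq i$ to vanish. As $r\geq3$, every pair $(j,l)$ is covered by some $i$. Hence $Y_0=0$.

Finally, write the component of $Y$ in $\fo\otimes\bar\fd$ as $\sum_kP^k\otimes\Delta^k$, where the $\Delta^k$ form a basis of $\bar\fd$. Only this component contributes to $\pi_{uu'}F_Y=0$, so all $P^k$ vanish by \eqref{eq:inj}. The component in $\bar\fd\otimes\fo$ vanishes by symmetry. This proves the claim.
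\end{proof}

\subsection{Inner vertices}

We need a fact about commuting matrices. By an \emph{algebra} we mean a commutative subalgebra of $\C^{r\times r}$ that has dimension $r$ and contains $I$. Every conjugate of $\fd$ is an algebra. The algebras form a closed subset of a Grassmannian, and so a projective variety.

\begin{lem}\label{lem:algebra}
Let $\Gamma\in\fd$ be invertible and non-scalar. Let $\fa$ be an algebra such that, for every $Q\in\fa$, the matrix $\Gamma Q$ is a diagonal matrix plus a circulant. Then $\fa=\fd$.
\end{lem}
\begin{proof}
Every element of $\fa$ has the form $\Delta+\Gamma^{-1}\sum_{s\neq0}\lambda_sS^s$ with $\Delta\in\fd$. The subalgebra $\fa\cap\fd$ consists of the diagonal matrices that are constant on the blocks of some partition of the states. Let $h$ be the number of blocks, and suppose that $h<r$.

All elements of $\fa$ commute with the projections onto the blocks. Hence $\lambda_s=0$ unless the shift by $s$ preserves every block. Such shifts form a group of order at most $r/h$, so
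$$
r-h\;=\;\dim\fa/(\fa\cap\fd)\;\leq\; r/h-1\;=\;(r-h)/h.
$$
Thus $h=1$, and all choices of the $\lambda_s$ occur. In particular $\fa$ contains matrices $\Delta+\Gamma^{-1}S$ and $\Delta'+\Gamma^{-1}S^2$. Since $r\geq3$, the third cyclic diagonal differs from the first and the second. On that diagonal the commutation relation reads $\Gamma^{-1}S\Gamma^{-1}S^2=\Gamma^{-1}S^2\Gamma^{-1}S$. Hence $\Gamma$ commutes with $S$ and is scalar, a contradiction.
\end{proof}

\begin{prop}\label{prop:inner}
Let $a$ and $b$ be distinct non-adjacent neighbours of $c$, and suppose that $a$ is not a leaf. The following holds for generic $q\in\cT(G)$. If $P$ is a matrix and $\fa$ is an algebra with $Q_aP_cq/q\in\tau(q)$ for all $Q\in\fa$, then $P$ is diagonal.
\end{prop}
\begin{proof}
\emph{Step 1: reduction to one family of potentials.} For diagonal $P$, the function $Q_aP_cq/q$ does not depend on $x_b$. So $\pi_{ab}(Q_aP_cq/q)$ involves only the off-diagonal part of $P$.

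Call $q$ \emph{bad} if there are a nonzero $P\in\fo$ and an algebra $\fa$ such that, for every $Q\in\fa$, the columns of $\rho_q$ together with $\pi_{ab}(Q_aP_cq/q)$ are linearly dependent. The conclusion holds at every $q$ that is not bad. The dependence is the vanishing of an exterior product that is linear in $P$ and in $Q$, and the pairs $(\C P,\fa)$ range over a projective variety. Hence the bad points form a Zariski closed set. We assume that every $q$ is bad and derive a contradiction.

Let $w\neq c$ be a neighbour of $a$, and put $C'=C\setminus\{c,w\}$. Let $D_i$ be the diagonal matrix with entries $i+k+1$, $0\leq k<r$. The diagonals of the $D_i^{-1}$ are the rows of the Hilbert matrix, all of whose minors are nonzero. Therefore:
\begin{enumerate}
\item[(H)] any three of the $D_i^{-1}$ are linearly independent, and a nontrivial combination of two of them has at most one zero on its diagonal.
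\end{enumerate}
Consider the plain function $q_\delta$ with potentials
\begin{align*}
\alpha_c(i)&=D_i\one,&\alpha_w(m)&=\chi_m,\\
\alpha_v(i)&=\one+\delta e_i\quad(v\in C'),&\beta_v(i)&=\one+\delta e_i\quad(v\in C),
\end{align*}
and with all other potentials equal to one. Divide the columns of $\rho_{q_\delta}$ that belong to $C'$ by $\delta^2$. Divide the other columns and $\pi_{ab}(Q_aP_cq_\delta/q_\delta)$ by $\delta$. By \eqref{eq:weak}, all of these converge as $\delta\to0$.

The limits of the columns are linearly independent. Indeed, in a linear relation the part belonging to each vertex of $C$ is constant. Lemma~\ref{lem:path}(a) then applies with $z_{ij}=[D_j\one/D_i\one]$ at $c$, by (H), with $z_{ij}=[\chi_{j-i}]$ at $w$, and with $z_{ij}=e_j-e_i$ on $C'$.

By compactness, the pairs $(\C P,\fa)$ that make $q_\delta$ bad converge along some sequence $\delta\to0$. Linear dependence passes to the limit. We obtain a nonzero $P\in\fo$ and an algebra $\fa$ such that, for each $Q\in\fa$, there is $L\in\fo^C$ with
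\begin{multline}\label{eq:limit}
\sum_{j\neq i}\left[\frac{(P_{ij}Q+L^c_{ij}I)D_j\chi_m}{D_i\chi_m}\right]\otimes(e_j-e_i)
+\sum_{j\neq m}L^w_{mj}[\chi_{j-m}]\otimes(e_j-e_m)\\
+\sum_{v\in C'}\sum_{j\neq x_v}L^v_{x_vj}(e_j-e_{x_v})\otimes(e_j-e_{x_v})\;=\;0
\end{multline}
for all $x$. Here $i=x_c$ and $m=x_w$, and we put $L^w=0$ if $w\notin C$.

\smallskip
\emph{Step 2: consequences of \eqref{eq:limit}.} The term of a vertex $v\in C'$ must be constant in $x_v$, so it vanishes by Lemma~\ref{lem:path}(a). Write the second sum as $-\sum_jz_j(m)\otimes e_j$, where $j$ now runs over all states. Then
\begin{equation}\label{eq:z1}
z_j(m)\in\C[\chi_{j-m}]\quad\text{for }j\neq m,\qquad\sum_jz_j(m)=0.
\end{equation}
The coefficient of $e_j$ in \eqref{eq:limit} gives
\begin{equation}\label{eq:z2}
z_j(m)\;=\;\left[\frac{(P_{ij}Q+L^c_{ij}I)D_j\chi_m}{D_i\chi_m}\right]\qquad\text{for all }i\neq j.
\end{equation}

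Call $j$ \emph{active} if the $j$th column of $P$ is nonzero. For each $j$ fix two distinct states $i,i'\neq j$, with $P_{ij}\neq0$ if $j$ is active. Put
$$
\Gamma_j=D_j(P_{ij}D_i^{-1}-P_{i'j}D_{i'}^{-1}),\qquad
\Lambda_j=D_j(L^c_{ij}D_i^{-1}-L^c_{i'j}D_{i'}^{-1}).
$$
Both matrices are diagonal, and $\Gamma_j$ does not depend on $Q$. If $j$ is not active, then $\Gamma_j=0$. If $j$ is active, then by (H) the matrix $\Gamma_j$ is non-scalar and has at most one zero on its diagonal. Subtracting the instances $i$ and $i'$ of \eqref{eq:z2} shows that
\begin{equation}\label{eq:circ}
\Gamma_jD_j^{-1}QD_j+\Lambda_j\quad\text{is circulant.}
\end{equation}

\smallskip
\emph{Step 3: $\fa$ is not $\fd$.} Otherwise we may take $Q=e_0e_0^T$. By \eqref{eq:z2}, $z_j(m)$ does not depend on $m$. Using \eqref{eq:z1} for two values $m\neq j$ gives $z_j=0$. Then \eqref{eq:z2} says that $P_{ij}D_i^{-1}Q$ is a combination of $D_i^{-1}$ and $D_j^{-1}$. This matrix has at least $r-1\geq2$ zeros on its diagonal, so it vanishes by (H). Thus $P=0$, which is false.

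\smallskip
\emph{Step 4: the contradiction.} Suppose that some $\Gamma_j$ is invertible. By \eqref{eq:circ}, Lemma~\ref{lem:algebra} applies to $D_j^{-1}\fa D_j$ and gives $\fa=\fd$, contrary to Step~3.

So every $\Gamma_j$ is singular. The circulant in \eqref{eq:circ} then has a row whose off-diagonal entries vanish, so it is scalar. Let $j$ be active and let $k$ be the position of the zero of $\Gamma_j$. It follows that the nonzero off-diagonal entries of all $Q\in\fa$ lie in row $k$. Since $\fa$ contains a non-diagonal matrix, $k$ is the same for all active $j$.

The diagonal entries outside row $k$ define a linear map $\fa\to\C^{r-1}$, which has a nonzero kernel. So $\fa$ contains a matrix $Q=e_kf^T$ with $f\neq0$. For this $Q$ we have $\Gamma_jD_j^{-1}QD_j=0$ for all $j$. Hence $\Lambda_j$ is scalar, and $L^c_{ij}=0$ by (H), where $i$ is the state fixed for $j$. Now \eqref{eq:z2} becomes
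$$
z_j(m)\;=\;P_{ij}\,\frac{f^TD_j\chi_m}{(D_i\chi_m)_k}\,[e_k].
$$
A nontrivial character takes each value at most $r/2<r-1$ times. So $[\chi_{j-m}]$ is not proportional to $[e_k]$ when $j\neq m$. By \eqref{eq:z1}, $z_j(m)=0$ for $j\neq m$, and then also for $j=m$. Taking $j$ active, we find that $f^T$ annihilates the basis $(D_j\chi_m)_m$. This contradicts $f\neq0$.
\end{proof}

\section{Identifying $G^*$ from corrupted data}\label{sec:identify}

\subsection{The equivalence class of $G^*$}

For each graph $G$ fix a nonempty Zariski open set $U(G)\subseteq\cT(G)$ on which the following hold:
\begin{itemize}
\item formula \eqref{eq:tangent} and the injectivity of all the maps $\rho_q$;
\item all instances of Propositions~\ref{prop:cluster}, \ref{prop:nonedge} and \ref{prop:inner};
\item for each edge $ab$, the invertibility of the matrices obtained from $q$ by fixing all coordinates other than $x_a$ and $x_b$.
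\end{itemize}
The last condition is generic, since it holds when $q$ is an invertible potential on $ab$. It also makes \eqref{eq:leaf} available.

A matrix is \emph{monomial} if it is a permutation matrix times an invertible diagonal matrix. An invertible matrix $B$ is monomial if and only if $B\fd B^{-1}\subseteq\fd$.

\begin{thm}\label{th:class}
Let $r\geq3$, and let $G$ and $H$ be any graphs.
\begin{enumerate}
\item[(a)] $\cV(G)=\cV(H)$ if and only if $H\in[G]$.
\item[(b)] If $p,q\in U(G)$ and $q=Ap$ with $A\in\cG$, then $A^c$ is monomial for every inner vertex $c$.
\end{enumerate}
\end{thm}
\begin{proof}
We begin with an observation used in both parts. Suppose that $\cV(G)=\cV(H)$, and that $q=Ap$ with $p\in U(G)$, $q\in U(H)$ and $A\in\cG$. Put $\fa_v=A^v\fd(A^v)^{-1}$. If $ab$ is an edge of $G$ and $\Delta,\Delta'\in\fd$, then $\Delta_a\Delta'_bp$ is tangent to the variety at $p$. The map $A$ preserves the variety and carries its tangent space at $p$ to its tangent space at $q$. Hence
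\begin{equation}\label{eq:transfer}
P_aQ_bq/q\in\tau(q)\qquad\text{for all edges $ab$ of $G$, }P\in\fa_a,\ Q\in\fa_b,
\end{equation}
where $\tau(q)$ refers to $H$.

(a) One direction is Lemma~\ref{lem:basic}(a). Suppose that $\cV(G)=\cV(H)$. The constructible sets $\cG\,U(G)$ and $\cG\,U(H)$ are dense in the same irreducible variety, so they meet. Thus $p$, $q$ and $A$ as above exist.

A set $B\subseteq V$ is a union of components of $G$ if and only if $p$ is a function of $x_B$ times a function of $x_{V\setminus B}$. This property is $\cG$-invariant, and so is the criterion of Proposition~\ref{prop:cluster}. Hence $G$ and $H$ have the same components and the same clusters. We replace $H$ by a suitable member of $[H]$, and choose $p$, $q$ and $A$ again, so that the two graphs also have the same mothers. They then have the same leaves and the same edges at leaves.

Let $ab$ be an edge of $G$ but not of $H$. Both of its ends have degree at least two in $H$. By \eqref{eq:transfer} and Proposition~\ref{prop:nonedge}, they are twins in $H$. By symmetry, the ends of an edge of $H$ that is not in $G$ are twins in $G$.

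Let $c$ and $c'$ be the two neighbours of $a$ and $b$ in $H$. At least one of $ac$ and $bc$ is an edge of $G$. Otherwise $a$ and $b$ would both be twins of $c$ in $G$, and two vertices with the same neighbours cannot be adjacent. By \eqref{eq:transfer} and Proposition~\ref{prop:inner}, every element of $\fa_c$ is diagonal. So $A^c$ is monomial, and likewise $A^{c'}$.

Now $q$ is a function of $(x_a,x_c,x_{c'})$ times a function of $x_{V\setminus a}$. This form is preserved by monomial matrices at $c$ and $c'$ and by arbitrary matrices at the other vertices. Hence $p=A^{-1}q$ has the same form. Fixing all coordinates of $p$ except $x_a$ and $x_b$ then gives a matrix of rank one, contrary to $p\in U(G)$. So every edge of $G$ is an edge of $H$, and $G=H$ by symmetry.

(b) Here \eqref{eq:transfer} holds with $H=G$. Let $a$ and $b$ be non-adjacent neighbours of $c$, and let $P\in\fa_c$. If $a$ is not a leaf, then $P$ is diagonal by Proposition~\ref{prop:inner}. If $a$ is a leaf, apply $A$ to the identity \eqref{eq:leaf} for $p$. This gives $P_cq=Q_aq$ for some $Q$, and hence $\pi_{ab}(P_cq/q)=0$. Since $\rho_q$ is injective, $P$ is again diagonal.
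\end{proof}

We can now prove the main result. Genericity is required only of $p$, not of the noise.

\begin{thm}\label{th:main}
Let $r\geq3$ and let $G^*$ be any graph. For generic $p\in M(G^*)$ and all invertible noise matrices $M^v$, the following hold.
\begin{enumerate}
\item[(i)] If $p^e$ lies in the closure of $M^e(H)$, then either $H\in[G^*]$ or $\nu(H)>\nu(G^*)$.
\item[(ii)] If $p^e$ has an explanation on $H$ with generic $q\in M(H)$, then $H\in[G^*]$. The set of excluded $q$ depends only on $H$ and $r$.
\item[(iii)] In every explanation of $p^e$ on $G^*$, the noise matrix at each inner vertex $c$ equals $M^c$ up to a permutation of its rows. Hence the joint distribution of $X^e$ and the inner variables $X_c$ is determined up to relabelling the hidden states. This remains true if $q$ is allowed to lie in the closure of $M(G^*)$.
\end{enumerate}
\end{thm}
\begin{proof}
For a graph $G$, let $Y(G)$ be the union of the sets $\cV(G)\cap\cV(H)$ over the finitely many graphs $H$ with $\cV(G)\not\subseteq\cV(H)$. By irreducibility this is a proper closed subset of $\cV(G)$, and it is $\cG$-invariant. So a generic $p$ lies outside $Y(G^*)$, and then $p^e$ does too.

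If $p^e$ lies in the closure of $M^e(H)$, then $p^e\in\cV(H)$, and so $\cV(G^*)\subseteq\cV(H)$. If the inclusion is strict, then $\nu(H)>\nu(G^*)$ by Theorem~\ref{th:dim}. Otherwise $H\in[G^*]$ by Theorem~\ref{th:class}(a). This proves (i). If $p^e$ has an explanation with $q\notin Y(H)$, then the reverse inclusion also holds. This proves (ii).

For (iii) let $Z=\overline{\cT(G^*)}\setminus\cG_0U(G^*)$. This is a proper closed $\cG_0$-invariant subset of $\overline{\cT(G^*)}$. Lemma~\ref{lem:basic}(b) and Theorem~\ref{th:dim} give $\dim\overline{\cG Z}<\dim\cV(G^*)$. So a generic $p$ lies in $U(G^*)$ and outside $\overline{\cG Z}$.

Any explanation satisfies $q=Ap$ with $A^v=(M^v(\widetilde M^v)^{-1})^T$. Hence $q\notin Z$, so $A_0q\in U(G^*)$ for some $A_0\in\cG_0$. By Theorem~\ref{th:class}(b), $A_0A$ is monomial at every inner vertex $c$, and therefore so is $A$. The columns of $A^c$ sum to one, so $A^c$ is a permutation matrix. Undoing the noise at the inner vertices of $p^e$ gives the joint distribution of the inner $X_c$ and the simplicial $X_v^e$. Together with the matrices $M^c$, this determines the distribution in the statement.
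\end{proof}

By Section~\ref{sec:limits}, the class $[G^*]$ cannot be made smaller, and (iii) cannot be extended to any simplicial vertex.

\begin{ex}
Let $G^*$ be triangle-free with minimum degree at least two, such as a grid or the four-cycle. Then $[G^*]=\{G^*\}$ and every vertex is inner. One noisy copy of each variable determines the graph. It also determines all the channels and the whole distribution $p$, up to relabelling the states.
\end{ex}

\begin{ex}
Let $G^*$ be the complete graph on $d\geq4$ vertices with one edge $ab$ removed. The model imposes a single conditional independence, given $d-2$ unobserved variables. This suffices to identify the pair $\{a,b\}$ and the $d-2$ channels at the other vertices.
\end{ex}

\subsection{Identifying $G^*$ exactly}

The condition that removes the ambiguity for trees in \cite{CGZ} does so for all graphs. For two variables with joint probability matrix $B$ and diagonal matrices of marginals $B_1$ and $B_2$, define their distance to be $-\log\big(\det(B)^2/\det(B_1B_2)\big)$. Condition (A4) of \cite{CGZ} requires that, for every mother $u$ and each of its leaves $\ell$, the variable $X_u$ is strictly closer to $X_u^e$ than to $X_\ell^e$.

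\begin{cor}
In Theorem~\ref{th:main}, suppose that the true model satisfies (A4). Then $G^*$ is the only graph in $[G^*]$ on which $p^e$ has an explanation satisfying (A4).
\end{cor}
\begin{proof}
Take an explanation on $H\in[G^*]$. Replace each leaf of a mother by an exact copy of that mother, and move its former transition matrix into its noise. The new hidden distribution lies in the closure of $M(G^*)$. The new noise matrices are invertible, because $p^e$ has rank $r$ as a matrix with rows indexed by any non-isolated vertex. By Theorem~\ref{th:main}(iii), the distances from the hidden mother of a cluster to the observed members of the cluster are the true ones. So (A4) selects the same mother in both models.
\end{proof}

\subsection{Learning $G^*$}

Let $\ell_n$ be the log-likelihood of $n$ independent copies of $X^e$. Let $\widehat G_n$ maximize, over all graphs $H$, the criterion of Schwarz \cite{Schwarz},
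$$
\sup_{p'\in M^e(H)}\ell_n(p')\;-\;\tfrac12\,\nu(H)\log n.
$$

\begin{cor}\label{cor:bic}
Under the assumptions of Theorem~\ref{th:main}, $\P(\widehat G_n\in[G^*])\to1$.
\end{cor}
\begin{proof}
The score of $G^*$ is at least $\ell_n(p^e)-\frac12\nu(G^*)\log n$. Let $H\notin[G^*]$. If $p^e$ is not in the closure of $M^e(H)$, then the supremum falls short of $\ell_n(p^e)$ by an amount of order $n$, by the law of large numbers and Pinsker's inequality. Otherwise $\nu(H)\geq\nu(G^*)+1$. The supremum then exceeds $\ell_n(p^e)$ by at most the log-likelihood ratio of the saturated model, which is bounded in probability. In both cases $H$ loses to $G^*$ with probability tending to one.
\end{proof}

\section{Binary data and other extensions}\label{sec:extensions}

\subsection{Binary variables}

Theorem~\ref{th:class} fails for $r=2$.

\begin{ex}
Let $c$ have degree two in $G$, and suppose that its neighbours $a$ and $b$ are non-adjacent and have no other common neighbour. Let $H=G+ab$. All potentials of $H$ that involve $c$ or the edge $ab$ combine into one $2\times2\times2$ array $\phi(x_a,x_b,x_c)$. Generically, the determinant of a linear combination of its two $x_c$-slices is a binary quadratic form with distinct roots. So an invertible matrix acting at $c$ makes both slices of rank one, which removes the edge $ab$. Thus $\cV(H)=\cV(G)$. For instance, a cycle of length at least five has the same variety as that cycle with a chord between two vertices at distance two.
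\end{ex}

Such coincidences require vertices of small degree.

\begin{thm}\label{th:binary}
Let $r=2$ and let $G$ have minimum degree at least five. Then $\dim\cV(G)=\nu(G)+1$, and no other graph $H$ has $\cV(H)=\cV(G)$. Consequently Theorem~\ref{th:main}(i), (ii) and Corollary~\ref{cor:bic} hold for $G^*=G$, with $[G^*]=\{G^*\}$.
\end{thm}
\begin{proof}
Let $a$ and $b$ be distinct and non-adjacent. We claim that, for generic $q$ and all non-scalar $P,Q$, the columns of $\rho_q$ together with $\pi_{ab}(P_aQ_bq/q)$ are linearly independent. The matrices $P$ and $Q$ matter only modulo scalar matrices and up to scaling, so they range over projective planes. Hence the set of $q$ at which the claim fails is closed. Suppose that it is all of $\cT(G)$.

Let $G'$ be $G$ with $a$ and $b$ deleted. Take $\alpha_v(x_v)=(1,\exp(s_vx_v))$ for $v\in N(a)$ and $\beta_v(x_v)=(1,\exp(t_vx_v))$ for $v\in N(b)$, with $s_v$ and $t_v$ real and nonzero. Give each edge of $G'$ the potential that equals $1$ when its ends agree and $\varepsilon>0$ otherwise. Let $n_c(x)$ be the number of neighbours of $c$ in $G'$ whose state is $x_c$. The space $W$ is now a line, and the columns of $\rho_q$ are nonzero multiples of the functions
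$$
g_{c,i}(x)\;=\;1\{x_c=i\}\,\varepsilon^{2n_c(x)},\qquad c\in C,\ i\in\{0,1\}.
$$
Moreover $\pi_{ab}(P_aQ_bq/q)$ equals
$$
F(x)\;=\;\xi\Big(\exp\sum_vs_vx_v\Big)\,\eta\Big(\exp\sum_vt_vx_v\Big),
$$
where $\xi(y)$ and $\eta(y)$ are nonzero linear combinations of $y^{-1}$, $1$ and $y$. Each has at most two zeros. By assumption, $F$ and the $g_{c,i}$ are linearly dependent for some such $\xi$ and $\eta$. By compactness this remains true for all real $s$ and $t$ and for $\varepsilon=0$. In that limit, $g_{c,i}$ is the indicator that $x_c=i$ and that all neighbours of $c$ in $G'$ are in the other state.

We now choose $s$, $t$ and a set $B$. If $|C|\geq3$, let $B$ consist of three vertices of $C$, and let $s=t=(1,2,4)$ on $B$. If $|C|\leq2$, let $B$ consist of two vertices of $N(a)\setminus C$, on which $s=(1,2)$, and two vertices of $N(b)\setminus C$, on which $t=(1,2)$. Set all other entries of $s$ and $t$ to zero. In both cases $F$ depends only on $x_B$, and counting zeros shows that $F\neq0$.

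Suppose that $\lambda F=\sum_{c,i}\lambda_{c,i}g_{c,i}$. Write $1_J$ for the configuration with ones exactly on $J$. Each $c\in C$ has at least three neighbours in $G'$, so $g_{c,0}(1_J)=0$ whenever $|J|\leq2$. It follows that
$$
\lambda F(1_\emptyset)=0,\qquad\lambda F(1_{\{c\}})=\lambda_{c,1},\qquad\lambda F(1_{\{c,v\}})=0
$$
for every $c\in C$ and every neighbour $v$ of $c$ in $G'$. If $c\notin B$, the first two equations give $\lambda_{c,1}=0$. If $c\in B$, then $|B|=3$, so $c$ has a neighbour $v\notin B$ in $G'$. The last two equations then give $\lambda_{c,1}=0$. Exchanging the two states gives $\lambda_{c,0}=0$, and then $\lambda=0$. This contradiction proves the claim.

The claim includes the injectivity of $\rho_q$, so the dimension formula follows as in Theorem~\ref{th:dim}. Suppose that $\cV(H)=\cV(G)$. The derivation of \eqref{eq:transfer} uses only \eqref{eq:tangent}. Applying it with the roles of $G$ and $H$ exchanged, and using the claim, shows that $H$ is a subgraph of $G$.

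If $H$ misses an edge $ab$ of $G$, then $\cV(G-ab)=\cV(G)$. Deleting $ab$ removes one clique for each clique contained in $C=N(a)\cap N(b)$, including the empty one. The only vertices that become inner are the simplicial vertices of $G$ that lie in $C$. Suppose that there are $h$ of them. Each has at least three neighbours in $C$, so $C$ contains at least $1+h+3h/2>2h$ cliques. Hence $\nu(G-ab)<\nu(G)$, which contradicts Lemma~\ref{lem:basic}(b). So $H=G$.

The proofs of Theorem~\ref{th:main}(i), (ii) and of Corollary~\ref{cor:bic} now apply. For the competing graph they need only the bound $\dim\cV(H)\leq\nu(H)+1$.
\end{proof}

\subsection{Pairwise models}

A \emph{hierarchical model} on $G$ allows potentials on all vertices, on all edges and on a chosen family of larger cliques. The smallest one is the pairwise model.

\begin{cor}
Let $r\geq3$. Suppose that generic members of hierarchical models on $G$ and on $H$ give the same noisy distribution, for some invertible noise matrices. Then $H\in[G]$.
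\end{cor}
\begin{proof}
Define the torus and the variety of a hierarchical model as before. All the special points used in Theorem~\ref{th:dim} and in Section~\ref{sec:pairs} are products of edge potentials. So the injectivity of $\rho_q$ and the three propositions hold at a generic point $q$ of the smaller torus. The tangent space there is contained in $q\,\tau(q)$, and it contains $\Delta_a\Delta'_bq$ for every edge $ab$ and all $\Delta,\Delta'\in\fd$. Lemma~\ref{lem:basic}(a) is unchanged. Hence the proof of Theorem~\ref{th:class}(a) shows that two hierarchical models with the same variety have equivalent graphs. There are finitely many hierarchical models on $V$, so we conclude as in Theorem~\ref{th:main}(ii).
\end{proof}

\subsection{Continuous corruption}

Casanellas et al.\ \cite{CGZ} also consider discrete variables observed on a continuous scale. Let $X_v^e$ take values in an arbitrary measurable space. Call its channel invertible if the $r$ conditional distributions of $X_v^e$ given $X_v$ are linearly independent. An explanation now consists of a distribution $q\in M(H)$ and invertible channels of this kind.

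\begin{cor}
Let $r\geq3$ and let $G^*$ have no isolated vertices. For generic $p\in M(G^*)$ and all invertible channels, every graph $H$ that explains the distribution of $X^e$ satisfies $H\in[G^*]$ or $\nu(H)>\nu(G^*)$. Parts (ii) and (iii) of Theorem~\ref{th:main} also remain true.
\end{cor}
\begin{proof}
A channel is an injective linear map from $\R^r$ to the signed measures, and the product of the channels is injective too. As a matrix with rows indexed by $x_v$, a generic $p$ has rank $r$. So the image of the true channel at $v$ is spanned by the measures $\P(X_v^e\in\cdot\,,\,X^e_{V\setminus v}\in B)$, with $B$ measurable. These measures also lie in the $r$-dimensional image of the channel of any explanation. The two images therefore coincide, and the channels differ by an invertible matrix $A^v$ whose columns sum to one. Injectivity gives $q=Ap$. This relation is all that the proof of Theorem~\ref{th:main} uses about an explanation.
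\end{proof}

\begin{thebibliography}{99}

\bibitem{AMR} E.~S. Allman, C.~Matias and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37 (2009), 3099--3132.

\bibitem{AV} A.~Anandkumar and R.~Valluvan. Learning loopy graphical models with latent variables: efficient methods and guarantees. \emph{Ann. Statist.} 41 (2013), 401--435.

\bibitem{BMS} G.~Bresler, E.~Mossel and A.~Sly. Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM J. Comput.} 42 (2013), 563--578.

\bibitem{CGZ} M.~Casanellas, M.~Garrote-L\'opez and P.~Zwiernik. Robust estimation of tree structured models. arXiv:2102.05472, 2021.

\bibitem{Chang} J.~T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.} 137 (1996), 51--73.

\bibitem{CO} L.~Chiantini and G.~Ottaviani. On generic identifiability of 3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.} 33 (2012), 1018--1037.

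\bibitem{GKK} S.~Goel, D.~M. Kane and A.~R. Klivans. Learning Ising models with independent failures. In \emph{Conference on Learning Theory}, 2019. arXiv:1902.04728.

\bibitem{Harris} J.~Harris. \emph{Algebraic Geometry: A First Course}. Springer, 1992.

\bibitem{HS} B.~Hollering and S.~Sullivant. Identifiability in phylogenetics using algebraic matroids. \emph{J. Symbolic Comput.} 104 (2021), 142--158.

\bibitem{KBSC} A.~Katiyar, S.~Basu, V.~Shah and C.~Caramanis. Recoverability landscape of tree structured Markov random fields under symmetric noise. arXiv:2102.08554, 2021.

\bibitem{KSC} A.~Katiyar, V.~Shah and C.~Caramanis. Robust estimation of tree structured Ising models. arXiv:2006.05601, 2020.

\bibitem{Kruskal} J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.} 18 (1977), 95--138.

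\bibitem{Lauritzen} S.~L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.

\bibitem{Schwarz} G.~Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.} 6 (1978), 461--464.

\bibitem{Zahin} A.~Zahin, R.~Anguluri, L.~Sankar, O.~Kosut and G.~Dasarathy. Robust model selection of Gaussian graphical models. arXiv:2211.05690, 2022.

\end{thebibliography}

\end{document}
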